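\documentclass[11pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bY}{\boldsymbol{Y}}
\newcommand{\bU}{\boldsymbol{U}}
\newcommand{\bV}{\boldsymbol{V}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cI}{\mathcal{I}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cY}{\mathcal{Y}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PQ}{\mathbb{P}_Q}
\newcommand{\EQ}{\mathbb{E}_Q}
\newcommand{\Perr}{\bar P_{\rm err}}
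\newcommand{\Pecl}{\bar P_{\rm ecl}}
\newcommand{\Eerr}{E_{\rm err}}
\newcommand{\Eecl}{E_{\rm ecl}}
\newcommand{\Ecr}{E_{\rm cr}}
\allowdisplaybreaks

\begin{document}
\title{On the Optimality of Uniform Random Binning for\\
Slepian--Wolf Coding with Two Variable--Rate Encoders}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Two discrete memoryless sources, neither of which is a function of the other,
are compressed by separate variable--length encoders. We study the trade--off
between the error exponent and the exponent of the probability that both code
lengths exceed given thresholds. Merhav showed that, degenerate cases aside,
uniform binning at type--dependent rates (the VRSW ensemble) is optimal among
ensembles whose binning distributions depend only on joint types.

We strengthen this theorem in two ways. First, VRSW codes are optimal among
\emph{all} codes, for error exponents up to a critical value. This value
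depends only on the source, and it is positive unless the source distribution
factorizes on its support. Second, at \emph{every} error exponent, they are
optimal among all ensembles with independent bin assignments and non--random
length functions that satisfy an ambiguity condition. No type structure is
needed. In both regimes, we find the optimal trade--off and the optimal rate
functions. The answer is a min--max formula over chains of joint
distributions, and no bound on the chain length is valid for all sources.
Finally, for strictly positive sources and thresholds below the
log--alphabet sizes, we find the exact optimum of Merhav's class with its
degenerate cases included, even when the length functions are optimized for
each code.\\

\noindent
{\bf Index Terms:} Slepian--Wolf coding, variable--rate coding, random binning,
error exponent, excess code--length exponent, converse bounds.
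\end{abstract}

\section{Introduction}

In Slepian--Wolf (S--W) coding \cite{SW73}, two correlated sources are
compressed separately and reconstructed together. The error exponents of
fixed--rate S--W codes have a long history, see, e.g., \cite{Ga76},
\cite{CK80}, \cite{Cs82}, \cite{OH94}. Better exponents become possible when
the code length may vary with the source vector. The standard tool is the
variable--rate S--W (VRSW) ensemble, where each type class has its own rate
and its members are assigned to bins uniformly at random.

Most of what is known concerns a single encoder, with the second source given
to the decoder. Chen {\it et al.} \cite{CHJL17} imposed a constraint on the
average rate. Weinberger and Merhav \cite{WM15} studied the trade--off between
the error exponent and the exponent of the excess--length probability. Both
works obtain converse bounds from channel coding, and these are tight above the
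critical rate of the associated channel. Tamir and Merhav \cite{TM21} analyzed
typical codes in the same model.

For two encoders, the closest result is due to Merhav \cite[Theorem 1]{Me20}.
He considered \emph{random--binning channels} (RBCs), where a source vector
$\bx$ is mapped to a bin $\bu\in\cU^n$ with a probability that depends only on
the joint type of $(\bu,\bx)$. He showed that, outside certain degenerate
cases, no pair of RBCs improves on the VRSW ensemble.

This leaves several questions open. The main one is whether some other code
does better. It is noted in \cite{Me20} that the channel coding argument of
\cite{WM15} does not seem to extend to two encoders, and we know of no later
converse for this trade--off. In addition, \cite{Me20} does not find the optimal
pair of rate functions, and does not find what can be gained in the degenerate
cases. It also replaces the optimal length functions by a universal one,
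because the former are hard to analyze.

To see where the difficulty lies, suppose that the first encoder uses short
codewords on one half of a type class, and long ones on the other half. Should
this class be regarded as short or as long? With one encoder, either answer
costs only a factor of two. With two encoders, the short half of an $X$--class
may never occur together with the short half of a $Y$--class. The two
decisions must then be coordinated, simultaneously for all joint types.

Our results are as follows. Throughout, neither source is a function of the
other.
\begin{enumerate}
\item Every sequence of codes is matched by a sequence of VRSW ensembles, at all
length thresholds simultaneously, as far as error exponents up to a critical
value $\Ecr$ are concerned (Theorem \ref{t1}). We have $\Ecr>0$ unless the source
distribution factorizes on its support.
\item The restriction to $\Ecr$ disappears for \emph{regular} ensembles (Theorem
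\ref{t1}). These have arbitrary binning distributions, independent assignments
and non--random length functions. The remaining requirement is, roughly, that
a decoder which does not know the selected code errs with subexponential
probability. Non--degenerate RBCs are a special case.
\item The optimal trade--off is given by an explicit formula $\Phi$ (Theorem
\ref{t2}). It is exact for regular ensembles, and it is exact for all codes
whenever $\Phi<\Ecr$.
\item For strictly positive sources and thresholds below the log--alphabet
sizes, a variant of $\Phi$ is the exact optimum over all RBCs, with universal
or with optimal length functions (Theorem \ref{t3}).
\end{enumerate}
When $\Phi\ge\Ecr$, we give only upper and lower bounds on the optimum over all
codes. In that range, VRSW codes can be strictly suboptimal.

Two lemmas drive the converses. One resolves the above difficulty by pairing
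opposite quantiles of the two code lengths. The other is a non--asymptotic lower
bound on the error probability of arbitrary binning distributions, based on
Harris' inequality \cite{Ha60}. On the achievability side, we use the known
random binning bound \cite{CK80} and, in Theorem \ref{t3}, the known device of
sending small type classes without binning \cite{OH94}, \cite{TM21}. The chain
formula rests on the implication--graph criterion for 2--satisfiability
\cite{APT79}.

The paper is organized as follows. Section \ref{nc} fixes the notation and
Section \ref{pso} describes the model. Section \ref{opt} contains the optimality
theorem, and Section \ref{to} the formulas for the trade--off. The proofs are
collected in Section \ref{proofs}.

\section{Notation Conventions}
\label{nc}

Vectors of length $n$ are set in bold face, and logarithms are to the base 2.
The source distribution is $P$, on a product $\cX\times\cY$ of finite alphabets.
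Its support is $\cS$, and $s=|\cS|$. The letter $Q$ denotes a distribution
supported within $\cS$, with marginals $Q_X$ and $Q_Y$ and entropies
$H_Q(\cdot)$. We abbreviate $D(Q\|P)$ to $D(Q)$. The binary entropy and binary
divergence are $h(\cdot)$ and $d(\cdot\|\cdot)$, the indicator of an event is
$\cI\{\cdot\}$, and $[t]_+=\max\{t,0\}$.

The type of $\bx$ is $\hat P_{\bx}$, and $\cT(\cdot)$ denotes a type class. A
joint type is \emph{full} if it is positive on all of $\cS$. We use freely the
standard facts \cite{CK81} that the number of types is polynomial in $n$, and
that
\begin{equation}
|\cT(Q)|=2^{n[H_Q(X,Y)+o(1)]},\qquad P^n(\cT(Q))=2^{-n[D(Q)+o(1)]}.
\end{equation}
All $o(1)$ terms are uniform over types. For two rates $a$ and $b$, let
\begin{align}
\Delta_1(Q;a,b)&=a-H_Q(X|Y),\nonumber\\
\Delta_2(Q;a,b)&=b-H_Q(Y|X),\\
\Delta_3(Q;a,b)&=a+b-H_Q(X,Y),\nonumber
\end{align}
and
\begin{equation}
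e_j(Q;a,b)=D(Q)+[\Delta_j(Q;a,b)]_+,\qquad j=1,2,3.
\end{equation}
These functions are uniformly continuous in $(Q,a,b)$. The index $j$ refers to
an error in $\bx$ only, in $\by$ only, or in both.

\section{Problem Setting and Objectives}
\label{pso}

Let $(\bX,\bY)$ consist of $n$ independent pairs drawn from $P$. We assume
throughout that every letter has positive probability, and that $H_P(X|Y)>0$ and
$H_P(Y|X)>0$.

A \emph{code} consists of mappings $f$ and $g$, from $\cX^n$ and $\cY^n$ into
finite sets of bins, and integer length functions $L_X$ and $L_Y$ that satisfy
Kraft's inequality on the bins in use. The maximum a posteriori decoder knows
the code and observes $\bU=f(\bX)$ and $\bV=g(\bY)$.

An \emph{ensemble} is any random code that is independent of the sources. This
covers deterministic codes, linear codes, common randomness, and length
functions tailored to the realization of $(f,g)$. Three subclasses will be
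needed.
\begin{enumerate}
\item In a \emph{product ensemble}, all the bins $f(\bx)$ and $g(\by)$ are drawn
independently, under arbitrary distributions $A(\cdot|\bx)$ and $B(\cdot|\by)$.
\item An \emph{RBC ensemble} \cite{Me20} is a product ensemble with bins in
$\cU^n$ and $\cV^n$, for fixed finite alphabets $\cU$ and $\cV$, in which $A$ and
$B$ depend on their arguments only via the joint type. The universal length
function $L_*$ describes the type of the bin and then its index in the type
class. Thus $L_*(\bu)=nH(\hat P_{\bu})+O(\log n)$.
\item In a \emph{VRSW ensemble}, $f(\bx)$ consists of a header of
$t_n=\lceil(|\cX|+|\cY|)\log(n+1)\rceil$ bits that specifies $\hat P_{\bx}$,
followed by $m_X(\hat P_{\bx})$ independent fair bits. The mapping $g$ is drawn
independently in the same way, with $m_Y(\hat P_{\by})$ bits.
\end{enumerate}

Let $\Perr$ be the error probability, averaged over the ensemble. As in
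\cite{Me20}, the excess code--length probability at thresholds $R_X,R_Y>0$ is
\begin{equation}
\label{ecl}
\Pecl=\Pr\{L_X(\bU)\ge nR_X,\ L_Y(\bV)\ge nR_Y\}.
\end{equation}
For a sequence of ensembles, indexed by $n$, we put
\begin{equation}
\Eerr=\liminf_{n\to\infty}\frac{-\log\Perr}{n},\qquad
\Eecl=\liminf_{n\to\infty}\frac{-\log\Pecl}{n}.
\end{equation}
The objective is to maximize $\Eerr$ subject to $\Eecl\ge E_0$, where
$0<E_0\le\infty$ is given. The supremum over all sequences of ensembles is
denoted by $E^*$. It is also the supremum over deterministic codes, since by
Markov's inequality some member of an ensemble has both probabilities at most
three times their averages.

\section{Asymptotic Optimality of VRSW Codes}
\label{opt}

We begin with the random binning bound of \cite{CK80}, in a form that allows
type--dependent rates.

\begin{lemma}
\label{l1}
Let $f$ and $g$ be independent. Suppose that
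$\Pr\{f(\bx')=f(\bx)\}\le2^{-na(\hat P_{\bx})}$ for all $\bx'\ne\bx$, and
$\Pr\{g(\by')=g(\by)\}\le2^{-nb(\hat P_{\by})}$ for all $\by'\ne\by$, where $a$ and
$b$ take values in $[0,\infty]$. Then, with the minimum taken over joint types,
\begin{equation}
-\frac1n\log\Perr\ge\min_{j,\,Q}e_j(Q;a(Q_X),b(Q_Y))-o(1).
\end{equation}
\end{lemma}

For the converses, we condition on the joint type. Let $\PQ$ and $\EQ$ denote
probability and expectation when $(\bX,\bY)$ is uniform on $\cT(Q)$ and the code
is drawn from the ensemble. The next lemma extracts a pair of rate functions
from an arbitrary ensemble.

\begin{lemma}
\label{l2}
Let $\ell_X=\min\{L_X(\bU),n^2\}$, $\ell_Y=\min\{L_Y(\bV),n^2\}$, and
$1/\gamma_n=2(n^2+2)(n+1)^{|\cX|+|\cY|}$. For every ensemble, there are functions
$r_X$ and $r_Y$, with values in $\{0,\ldots,n^2\}$, such that every joint type $Q$
satisfies
\begin{align}
\PQ\{\ell_X\le r_X(Q_X),\ \ell_Y\le r_Y(Q_Y)\}&\ge\gamma_n,\label{low}\\
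\PQ\{\ell_X\ge r_X(Q_X),\ \ell_Y\ge r_Y(Q_Y)\}&\ge\gamma_n.\label{high}
\end{align}
\end{lemma}

Eq.\ (\ref{low}) will control the error probability and (\ref{high}) the
excess--length probability. The point is that each function depends on one
marginal only, and yet both inequalities hold for all joint types.

Next, let $W_1=(\bU,\bY)$, $W_2=(\bX,\bV)$ and $W_3=(\bU,\bV)$. For a given joint
type $Q$, define the \emph{ambiguity}
\begin{equation}
\omega_j=1-\max_{\bx,\by}\PQ\{(\bX,\bY)=(\bx,\by)\,|\,W_j\}.
\end{equation}
This is the conditional error probability of an observer who sees $W_j$, and who
knows $Q$ and the ensemble, but not the code that was drawn.

\begin{lemma}
\label{l3}
Fix a joint type $Q$ and $j\in\{1,2,3\}$. Let $\cW$ be a set of at most $M$ values
of $W_j$.
\begin{enumerate}
\item For every ensemble, even if $\cW$ depends on the code,
\begin{equation}
\PQ\{\mbox{\rm error}\}\ge\PQ\{W_j\in\cW\}-\frac{M}{|\cT(Q)|}.
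\end{equation}
\item For every product ensemble and non--random $\cW$,
\begin{equation}
\label{collision}
\PQ\{\mbox{\rm error}\}\ge\frac{\epsilon^2}{3}
\min\left\{1,\frac{|\cT(Q)|}{M}\right\},\qquad
\epsilon=\EQ[\omega_j\cdot\cI\{W_j\in\cW\}].
\end{equation}
\end{enumerate}
\end{lemma}

The first part is the usual counting bound, which is useless when $M>|\cT(Q)|$.
The second part remains effective there, and if $\epsilon$ is subexponential,
it has the exponent of uniform binning. This suggests the following definition.
A sequence of product ensembles with non--random length functions is
\emph{regular} if there is a sequence $\eta_n=2^{-o(n)}$ such that, for every full
joint type $Q$,
\begin{equation}
\label{regular}
\EQ[\omega_j\,|\,L_X(\bU),L_Y(\bV)]\ge\eta_n\quad\mbox{almost surely},\qquad j=1,2.
\end{equation}

To relate this to \cite{Me20}, call two letters $x\ne x'$ \emph{confusable} if
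$P(x,y)P(x',y)>0$ for some $y$. Call a joint type $Q_{UX}$ a \emph{coloring} if
no letter $u$ occurs together with two confusable letters, and similarly for
$Q_{VY}$. Colorings are familiar from zero--error coding \cite{Wi76},
\cite{KW11}. Under a coloring, $\bu$ and $\by$ determine $\bx$ letter by letter.
The confusion set is then empty, which is the situation set aside as
pathological in \cite{Me20}. It has to be excluded at each encoder separately.

\begin{lemma}
\label{l4}
The following sequences are regular.
\begin{enumerate}
\item Product ensembles with non--random length functions, such that exchanging
two entries of $\bx$ changes every $A(u|\bx)$ by a factor of at most $2^{o(n)}$,
uniformly, and likewise for $B$.
\item RBC ensembles with the length function $L_*$, such that $A$ and $B$ give
zero probability to colorings whenever their input contains all source letters.
\end{enumerate}
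\end{lemma}

The first item includes the VRSW ensembles. It also includes ensembles far from
the RBC class. For example, one may pass each source vector independently
through a memoryless channel with positive transition probabilities, and then
apply an arbitrary fixed code to the output.

One more definition is needed. Call $Q$ \emph{critical} if it minimizes
$D(Q')-H_{Q'}(X,Y)$ among all $Q'$ with the same two marginals as $Q$, and let
\begin{equation}
\Ecr=\inf\{D(Q):\ Q\mbox{ is critical}\}.
\end{equation}

\begin{lemma}
\label{l5}
$\Ecr=0$ if and only if $P(x,y)$ has the form $\phi(x)\chi(y)$ on $\cS$. For the
doubly symmetric binary source with crossover probability $0<p<1/2$, we have
$\Ecr=d(c\|p)$, where $c=\sqrt p/(\sqrt p+\sqrt{1-p})$.
\end{lemma}

In particular, $\Ecr>0$ for every strictly positive source with dependent
components. A similar degeneracy condition arises for one encoder in
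\cite[Proposition 1]{CHJL17}. The value $d(c\|p)$ is the exponent of the binary
symmetric channel at its critical rate. We can now state the main result.

\begin{theorem}
\label{t1}
For every sequence of ensembles, there is a sequence of VRSW ensembles whose
exponents, $\Eerr'$ and $\Eecl'$, have the following properties.
\begin{enumerate}
\item $\Eecl'\ge\Eecl$ for all $R_X,R_Y>0$ simultaneously. The same holds if the
event in (\ref{ecl}) is replaced by $\{L_X\ge nR_X\mbox{ or }L_Y\ge nR_Y\}$, or by
$\{L_X+L_Y\ge nR\}$ with $R>0$.
\item $\Eerr'\ge\min\{\Eerr,\Ecr\}$.
\item If the given sequence is regular, then $\Eerr'\ge\Eerr$.
\end{enumerate}
\end{theorem}

By Lemma \ref{l4}, parts 1 and 3 contain the optimality of VRSW codes among
non--degenerate RBCs. Parts 1 and 2 assume nothing about the competing code.

\section{The Optimal Trade--off}
\label{to}

It remains to choose the rate functions. In this section, $e_j(Q)$ and
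$\Delta_j(Q)$ are evaluated at $(a,b)=(R_X,R_Y)$.

Let $\cL$ be a set of joint distributions. An \emph{$\cL$--chain} is a sequence
$Q_0,Q_1,\ldots,Q_{2k}$, $k\ge1$, such that for $0\le i<k$,
\begin{equation}
Q_{2i+1}\in\cL,\qquad (Q_{2i})_X=(Q_{2i+1})_X,\qquad (Q_{2i+1})_Y=(Q_{2i+2})_Y.
\end{equation}
The odd members are called \emph{links}. The \emph{cost} of the chain is
\begin{equation}
\label{cost}
\max\{e_1(Q_0),\ e_3(Q_2),\ e_3(Q_4),\ldots,e_3(Q_{2k-2}),\ e_2(Q_{2k})\}.
\end{equation}
The chain is \emph{overloaded} if $\Delta_j(Q_i)<0$ for every term $e_j(Q_i)$ in
(\ref{cost}). Let $\Phi(\cL)$ be the infimum of the cost over all $\cL$--chains of
all lengths, with $\inf\emptyset=\infty$. Define
\begin{equation}
\cL_0=\{Q:\ D(Q)<E_0\},\qquad \Phi=\Phi(\cL_0),
\end{equation}
and let $\Phi_{\rm sp}$ be the infimum of the cost over overloaded
$\cL_0$--chains. The chain $(P,P,P)$ shows that $\Phi$ is finite.

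\begin{theorem}
\label{t2}
Let $R_X,R_Y>0$ and $0<E_0\le\infty$.
\begin{enumerate}
\item The largest error exponent of a regular sequence with $\Eecl\ge E_0$ is
$\Phi$. It is attained by VRSW ensembles in which each rate function takes at
most two values.
\item The optimum over all codes satisfies $\Phi\le E^*\le\Phi_{\rm sp}$ and
\begin{equation}
\min\{E^*,\Ecr\}=\min\{\Phi,\Ecr\}.
\end{equation}
In particular, $E^*=\Phi$ whenever $\Phi<\Ecr$.
\end{enumerate}
\end{theorem}

The formula has a simple meaning. Suppose that we aim at an error exponent above
the cost of some chain. Because of $Q_0$, the first encoder must exceed its
threshold on the type $(Q_0)_X$. Since $Q_1$ is too likely, the second encoder
must stay below its threshold on $(Q_1)_Y$. Because of $Q_2$, the first encoder
must then exceed its threshold on $(Q_2)_X$, and so on, until $Q_{2k}$ gives a
contradiction. The theorem says that VRSW codes face no other obstruction. The
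optimal rate functions are constructed in Subsection \ref{pt2}.

For the binary source of Lemma \ref{l5}, consider chains $(Q,P,Q)$, where $Q$ is
doubly symmetric with crossover probability slightly below $c$. They show that
$\Phi<\Ecr$ whenever both thresholds are below $h(c)$. For $p=0.1$, we have
$h(c)\approx0.811$ and $H_P(X,Y)\approx1.469$, so this range meets the interior of
the S--W region.

On the other hand, the restriction to $\Ecr$ cannot simply be dropped. For the
same source, $\Phi\le d(c\|p)+1-h(c)$ when $R_X,R_Y<1$. This is the zero--rate
random coding exponent of the binary symmetric channel. If $R_X$ is close to 1,
sending $\by$ uncoded and the syndrome of $\bx$ in an expurgated linear code does
better \cite{Cs82}.

\paragraph{Example.}
We show that long chains are really needed. Let $\cX=\cY=\{0,1,\ldots,16\}$. Let
$Q_{q,\tau}$ put mass $\tau$ on $(0,0)$, spread mass $q-\tau$ evenly on
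$\{(i,0):i\ne0\}$, and spread mass $1-q$ evenly on $\{(0,i):i\ne0\}$. Under
$Q_{q,0}$,
\[
H(X|Y)=4q,\qquad H(Y|X)=4(1-q),\qquad H(X,Y)=4+h(q).
\]
Let $P_\xi$ be the mixture of $Q_{1/2,0}$ and the point mass at $(0,0)$, with weight
$\xi$ on the latter. Take $R_X=R_Y=2.55$ and $E_0=1$. For small $\xi$, these
thresholds are inside the S--W region.

If $\xi=0$, then $q=Q(X\ne0)=Q(Y=0)$ is the same for all members of a chain. The
cost is therefore at least $2.55-4\min\{q,1-q\}\ge0.55$, and the chain $(P,P,P)$
gives $\Phi=0.55$. A VRSW scheme in which one encoder always exceeds its
threshold attains at most $e_1(Q_{0.6,0})=e_2(Q_{0.4,0})<0.18$. So it pays to adapt
both rates.

Now let $\xi>0$ be small. The distribution $Q_{q,\tau}$ shares its $Y$--marginal
with $Q_{q,0}$ and its $X$--marginal with $Q_{q-\tau,0}$. Hence, with
$\tau=0.2/(k-1)$,
\[
Q_{0.6,0},\ Q_{0.6,0},\ Q_{0.6,\tau},\ Q_{0.6-\tau,0},\ Q_{0.6-\tau,\tau},\ \ldots,\
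Q_{0.4,0},\ Q_{0.4,0}
\]
is a chain. For $0.4\le q\le0.6$, we have $D(Q_{q,0})<0.03-\log(1-\xi)$ and
$\Delta_3(Q_{q,0})<0.13$. Letting $k\to\infty$ gives $\Phi\le0.18-\log(1-\xi)$.

Chains of bounded length cannot give this value. As $\xi\to0$, all members of a
chain of cost at most 1 have vanishing mass at $(0,0)$. By compactness, the
bound $0.55$ then holds in the limit. Thus no bound on $k$ is valid for all
sources, and $\Phi$ is discontinuous in $P$.

With thresholds $R_X=R_Y=2.25$, which violate the sum--rate constraint, the same
chains are overloaded. Theorem \ref{t2} then gives $E^*\ge0.25$ at $\xi=0$, and
$E^*\le0.03-\log(1-\xi)$ for small $\xi>0$. So the optimum over all codes is
discontinuous as well. The mechanism resembles the contagion in Rubinstein's
electronic mail game \cite{Ru89}.

\bigskip

Finally, we return to RBCs, now without excluding any of them. Let
\begin{equation}
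\cL_1=\{Q:\ D(Q)<E_0,\ H_Q(X)\ge R_X,\ H_Q(Y)\ge R_Y\}.
\end{equation}

\begin{theorem}
\label{t3}
Let $P(x,y)>0$ for all $(x,y)$, $0<R_X<\log|\cX|$, $0<R_Y<\log|\cY|$, and
$0<E_0\le\infty$. The largest error exponent of a sequence of RBC ensembles with
$\Eecl\ge E_0$, over all finite alphabets $\cU$ and $\cV$, is $\Phi(\cL_1)$. This is
so both when the length function is $L_*$ and when the length functions are
optimized for each realization of $(f,g)$.
\end{theorem}

For these sources, then, the only useful degeneracy is to send some source
vectors as they are. Optimizing the length functions, as in the original
criterion of \cite{Me20}, brings no further gain. The difference between
$\Phi(\cL_1)$ and $\Phi$ can be infinite: if $R_X>H_P(X)$ and $E_0$ is small, then
$\cL_1$ is empty.

\section{Proofs}
\label{proofs}

\subsection{Proof of Lemma \ref{l1}}

It suffices to analyze the decoder that selects, among the pairs consistent with
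the bins, one of least empirical joint entropy. Let $(\bx,\by)\in\cT(Q)$. Consider
the competitors whose empirical joint entropy is at most $H_Q(X,Y)$, and which
differ from $(\bx,\by)$ in $\bx$ only, in $\by$ only, or in both. Up to a polynomial
factor, their numbers are at most $2^{nH_Q(X|Y)}$, $2^{nH_Q(Y|X)}$ and
$2^{nH_Q(X,Y)}$. Each falls into the true bins with probability at most $2^{-na}$,
$2^{-nb}$ and $2^{-n(a+b)}$, respectively. Apply the union bound, truncated at 1,
and sum over $Q$.

\subsection{Proof of Lemma \ref{l2}}

Under $\PQ$, the vector $\bX$ is uniform on $\cT(Q_X)$ and independent of the code.
Hence $F_{Q_X}(l)=\PQ\{\ell_X\le l\}$ depends on $Q$ only via $Q_X$. Likewise,
$G_{Q_Y}(l)=\PQ\{\ell_Y>l\}$ depends only on $Q_Y$.

Collect the numbers $F_{Q_X}(l)$ and $G_{Q_Y}(l)$, for all marginal types and all
$l=-1,0,\ldots,n^2$. There are at most $1/\gamma_n$ of them, and they include 0
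and 1. So there is an interval $(\alpha,\beta)\subseteq[0,1]$, with
$\beta-\alpha\ge\gamma_n$, that contains none of them. Define
\[
r_X(Q_X)=\min\{l:F_{Q_X}(l)\ge\beta\},\qquad
r_Y(Q_Y)=\min\{l:G_{Q_Y}(l)\le\alpha\}.
\]
Both lie in $\{0,\ldots,n^2\}$. By the choice of the interval,
$F_{Q_X}(r_X-1)\le\alpha$ and $G_{Q_Y}(r_Y-1)\ge\beta$. Therefore,
\begin{align*}
\PQ\{\ell_X\le r_X\}+\PQ\{\ell_Y\le r_Y\}&\ge\beta+(1-\alpha)\ge1+\gamma_n,\\
\PQ\{\ell_X\ge r_X\}+\PQ\{\ell_Y\ge r_Y\}&\ge(1-\alpha)+\beta\ge1+\gamma_n.
\end{align*}
Two events whose probabilities sum to at least $1+\gamma_n$ occur together with
probability at least $\gamma_n$. This proves (\ref{low}) and (\ref{high}).

\subsection{Proof of Lemma \ref{l3}}

Write $\cT=\cT(Q)$. For a given code, $W_j$ determines $(\bU,\bV)$. Thus, among the
$K_w$ pairs in $\cT$ that give $W_j=w$, at most one is decoded correctly. This
proves part 1, and it also gives
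\begin{equation}
\label{count}
\PQ\{\mbox{error}\}\ge\frac1{|\cT|}\sum_{w\in\cW}\E[K_w-1]_+.
\end{equation}

Now consider a product ensemble, and fix $w$. For each pair in $\cT$, consider the
event that this pair gives $W_j=w$. Let $p_1\ge p_2\ge\cdots$ be the probabilities
of these events. If $w$ specifies the bins $u$ and/or $v$, each event is increasing
in the independent indicators $\cI\{f(\bx)=u\}$ and $\cI\{g(\by)=v\}$. Harris'
inequality \cite{Ha60} states that, for independent binary variables, the
probability of an intersection of decreasing events is at least the product of
their probabilities. Hence $\Pr\{K_w=0\}\ge\prod_i(1-p_i)$, and so
\[
\E[K_w-1]_+=\sum_ip_i-1+\Pr\{K_w=0\}
\ge\sum_ip_i\Big[1-\prod_{l<i}(1-p_l)\Big].
\]
Let $\sigma_1=0$, $\sigma_i=p_2+\cdots+p_i$, and $\nu_w=\sum_{i\ge2}p_i$. The
ordering gives $p_1+\cdots+p_{i-1}\ge\sigma_i$. Therefore,
\[
\E[K_w-1]_+\ge\sum_{i\ge2}(\sigma_i-\sigma_{i-1})(1-\exp(-\sigma_i))
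\ge\int_0^{\nu_w}(1-\exp(-t))\,dt=\psi(\nu_w),
\]
where $\psi(\nu)=\nu-1+\exp(-\nu)$ and $\exp$ is the natural exponential. The
function $\psi$ is convex and $\psi(0)=0$. For $\nu\le1$, we have
$\psi(\nu)\ge\nu^2/2-\nu^3/6\ge\nu^2/3$. For $\nu\ge1$, we have
$\psi(\nu)\ge\nu\psi(1)\ge\nu/3$.

Next, $\PQ\{W_j=w\}=\sum_ip_i/|\cT|$, and on this event
$\omega_j=\nu_w/\sum_ip_i$. Consequently, $\sum_{w\in\cW}\nu_w=\epsilon|\cT|$. By
(\ref{count}) and Jensen's inequality,
\[
\PQ\{\mbox{error}\}\ge\frac{|\cW|}{|\cT|}\,
\psi\left(\frac{\epsilon|\cT|}{|\cW|}\right)
\ge\frac13\min\left\{\epsilon,\frac{\epsilon^2|\cT|}{|\cW|}\right\},
\]
which implies (\ref{collision}).

\subsection{Proof of Lemma \ref{l4}}

We first record a fact about all product ensembles. Under $\PQ$, the bin $\bV$ is
conditionally independent of $\bX$ given $(\bU,\bY)$. So any guess of $(\bX,\bY)$ based
on $(\bU,\bV)$ fails with probability at least $\omega_1$, conditionally on
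$(\bU,\bV,\bY)$. Thus,
\begin{equation}
\label{om3}
\omega_3\ge\EQ[\omega_1\,|\,\bU,\bV].
\end{equation}
In particular, (\ref{regular}) also holds for $j=3$ in a regular sequence. By
symmetry, it suffices to verify (\ref{regular}) for $j=1$. Let $Q$ be full.

For item 1, let $\kappa_n=2^{o(n)}$ bound the factor in question. Given $(u,\by)$,
let $\bx$ be the most probable source vector. Since $Q$ is full and $H_P(X|Y)>0$,
there are two positions at which the entries of $\by$ agree and those of $\bx$
differ. Exchanging these entries gives $\bx'\ne\bx$ with $(\bx',\by)\in\cT(Q)$. Its
posterior probability is at least $1/\kappa_n$ times that of $\bx$. Hence
$\omega_1\ge1/(1+\kappa_n)$.

For item 2, we prove a statement that will be used again. For \emph{every} RBC
ensemble, every full $Q$, and every event $\cG$ determined by the types of $\bU$
and $\bV$,
\begin{equation}
\label{twin}
\EQ[\omega_j\cdot\cI\{\cG\}]\ge\frac1{2n^2}\,
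\PQ\{\cG,\ \hat P_{\bU\bX}\mbox{ is not a coloring}\},\qquad j=1,3.
\end{equation}
Item 2 follows, because $L_*$ depends only on the type of its argument.

Let $\cD$ be the event that some $\bx'\ne\bX$ has the same joint type with
$(\bU,\bY)$ as $\bX$ has. All vectors in one conditional type class given
$(\bU,\bY)$ have the same posterior probability. A single guess therefore captures
at most half of the posterior mass of $\cD$, so
\[
\omega_1\ge\tfrac12\PQ\{\cD\,|\,\bU,\bY\}=\tfrac12\PQ\{\cD\,|\,\bU,\bV,\bY\}.
\]
With (\ref{om3}), this shows that the left side of (\ref{twin}) is at least
$\frac12\PQ\{\cG\cap\cD\}$.

Now condition on $\bX=\bx$, $\bY=\by$, and on the joint types of $(\bU,\bX)$ and
$(\bV,\bY)$. This determines whether $\cG$ occurs, and it leaves $\bU$ uniform on a
conditional type class given $\bx$. Suppose that $\hat P_{\bU\bX}$ is not a
coloring. Then some letter $u$ occurs with two letters $x\ne x'$ that are
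confusable via some $y$. Since $Q$ is full, there are positions $i$ and $i'$ at
which $(\bx,\by)$ equals $(x,y)$ and $(x',y)$. The symbols $U_i$ and $U_{i'}$ are
independent, because $x\ne x'$, and each equals $u$ with probability at least
$1/n$. If both do, then exchanging $x_i$ and $x_{i'}$ shows that $\cD$ occurs. This
proves (\ref{twin}).

\subsection{Proof of Lemma \ref{l5}}

We have $D(Q)-H_Q(X,Y)=2D(Q)+\sum_{\cS}Q\log P$. If $P$ factorizes on $\cS$, the
last sum depends only on the marginals of $Q$. Then $P$ is critical, and $\Ecr=0$.

Conversely, if $\Ecr=0$, some critical distributions converge to $P$, and they are
eventually positive on $\cS$. For such a $Q$, the Lagrange conditions say that
$\log(Q^2/P)$ is, on $\cS$, the sum of a function of $x$ and a function of $y$.
These sums form a closed linear space, which must then contain $\log P$.

For the binary source, write $Q_{xy}=Q(x,y)$. A distribution is critical if and
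only if
\begin{equation}
\label{odds}
(1-c)^2Q_{01}Q_{10}=c^2Q_{00}Q_{11}.
\end{equation}
Indeed, if a marginal has a zero, the marginals determine $Q$ and both sides
vanish. Otherwise, the distributions with the given marginals form a segment.
The objective is convex on it, with infinite slopes at the ends, and (\ref{odds})
is the stationarity condition. The doubly symmetric distribution with crossover
probability $c$ satisfies (\ref{odds}), so $\Ecr\le d(c\|p)$.

For the reverse inequality, we work in nats. Let $Q$ satisfy (\ref{odds}), and let
$q=Q_{01}+Q_{10}$. If $q\ge c$, then $D(Q)\ge d(q\|p)\ge d(c\|p)$. If $q<c$, let
$t=|Q_{00}-Q_{11}|/(1-q)$. Eq.\ (\ref{odds}) gives
$(1-c)^2q^2\ge c^2(1-q)^2(1-t^2)$, so $c-q\le ct^2$. The derivative of
$d(\cdot\|p)$ at $c$ is $\ln[(1-c)/c]$. By the chain rule, Pinsker's inequality
and convexity,
\[
D(Q)\ge d(q\|p)+\frac{(1-q)t^2}{2}
\ge d(c\|p)+t^2\left[\frac{1-c}{2}-c\ln\frac{1-c}{c}\right]\ge d(c\|p).
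\]
The last step uses $\ln z\le z/2$.

\subsection{Proof of Theorem \ref{t1}}

Let $E_n=-\frac1n\log\Perr$ for the given ensemble of block length $n$. Let $r_X$
and $r_Y$ be the functions of Lemma \ref{l2}. We write $\Delta_j^n(Q)$ and
$e_j^n(Q)$ when the rates are $a=r_X(Q_X)/n$ and $b=r_Y(Q_Y)/n$.

\begin{lemma}
\label{l6}
The following bounds hold uniformly over joint types $Q$ of length $n$.
\begin{enumerate}
\item For fixed $\delta>0$, if $\Delta_j^n(Q)\le-\delta$, then $E_n\le D(Q)+o(1)$.
\item If the sequence is regular, $Q$ is full, and $\Delta_j^n(Q)<n-\log s$, then
$E_n\le e_j^n(Q)+o(1)$.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
For large $n$, in both cases, those of $r_X$ and $r_Y$ that appear in $\Delta_j^n$ are
below $n^2$. The truncation in Lemma \ref{l2} is therefore immaterial for them.
Let $\cU'$ and $\cV'$ be the sets of bins of lengths at most $r_X(Q_X)$ and
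$r_Y(Q_Y)$. For $j=1,2,3$, respectively, take
\[
\cW=\cU'\times\cT(Q_Y),\qquad \cW=\cT(Q_X)\times\cV',\qquad \cW=\cU'\times\cV'.
\]
By Kraft's inequality, $|\cW|\le M$, where
$M/|\cT(Q)|=2^{n[\Delta_j^n(Q)+o(1)]}$. By (\ref{low}),
$\PQ\{W_j\in\cW\}\ge\gamma_n$.

In case 1, the first part of Lemma \ref{l3} gives
$\PQ\{\mbox{error}\}\ge\gamma_n/2$ for large $n$. In case 2, (\ref{regular}) and
(\ref{om3}) give $\epsilon\ge\eta_n\gamma_n$, and we apply (\ref{collision}). It
remains to multiply by $P^n(\cT(Q))$. $\Box$

\medskip
We build the VRSW ensemble of length $n$ from the given ensemble of length
$N=n+s$. For a joint type $Q$ of length $n$, let $Q^+$ be the type obtained by
appending one copy of each pair in $\cS$. Then $Q^+$ is full, and it is within
$O(1/n)$ of $Q$. Each of its marginals depends only on the corresponding marginal
of $Q$. With $r_X$ taken at length $N$, define
\[
\rho_X(Q_X)=\frac{r_X(Q_X^+)}{N},\qquad
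m_X(Q_X)=\big\lfloor[n\rho_X(Q_X)-2t_n]_+\big\rfloor,
\]
and define $\rho_Y$ and $m_Y$ similarly. Then $m_X/n\ge\rho_X-o(1)$, and the new code
length is at most $\max\{t_n,n\rho_X-t_n\}$.

{\it Part 1.} For large $n$, a new length of at least $nR_X$ implies $\rho_X\ge R_X$,
and likewise for $Y$. A new total length of at least $nR$ implies
$\rho_X+\rho_Y\ge R$. Fix one of the three excess events, and suppose that it
occurs for the new code on $\cT(Q)$. By (\ref{high}), it occurs for the given
ensemble with conditional probability at least $\gamma_N$ on $\cT(Q^+)$.

Now, $P^N(\cT(Q^+))\ge C\cdot P^n(\cT(Q))$ with $C=\prod_{\cS}P(x,y)$, and
$Q\mapsto Q^+$ is one--to--one. Summing over $Q$, the new excess probability is at
most $1/(C\gamma_N)$ times the given one. This proves part 1.

{\it Part 3.} Let $J_N$ be the minimum of $e_j^N(Q)$ over $j$ and over full types $Q$
of length $N$. By Lemma \ref{l1} and uniform continuity,
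\begin{equation}
\label{JN}
\Eerr'\ge\liminf_{N\to\infty}J_N.
\end{equation}
For a regular sequence, Lemma \ref{l6} gives
$J_N\ge\min\{E_N-o(1),\,N-\log s\}$. Part 3 follows.

{\it Part 2.} Fix $\delta>0$, and let $(j,Q)$ attain $J_N$. Let $\Pi$ be the polytope of
distributions on $\cS$ with the same marginals as $Q$. On $\Pi$, the function
$\Delta_j^N$ is a constant minus the joint entropy, whatever $j$ is. Let $Q^\circ$
minimize $D+[\Delta_j^N+2\delta]_+$ on $\Pi$. Then $D(Q^\circ)\le J_N+2\delta$.

If $\Delta_j^N(Q^\circ)>-2\delta$, then $Q^\circ$ is a local minimizer on $\Pi$ of the
convex function $D(Q')-H_{Q'}(X,Y)$. It is therefore critical, and
$D(Q^\circ)\ge\Ecr$.

Otherwise, we round $Q^\circ$ to a type. The matrix $NQ^\circ$ has integer row and
column sums. By the integrality of transportation polytopes with integer bounds,
each entry can be replaced by its floor or its ceiling without changing these
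sums. This gives a type in $\Pi$ within $O(1/N)$ of $Q^\circ$, for which
$\Delta_j^N\le-\delta$ when $N$ is large. Lemma \ref{l6} yields
$E_N\le D(Q^\circ)+o(1)$.

In both cases, $J_N\ge\min\{E_N,\Ecr\}-2\delta-o(1)$. Since $\delta$ is arbitrary,
(\ref{JN}) completes the proof.

\subsection{Proof of Theorem \ref{t2}}
\label{pt2}

We start with the combinatorial step. The \emph{relevant marginals} of an even
member of a chain are the $X$--marginal for $Q_0$, the $Y$--marginal for $Q_{2k}$,
and both marginals otherwise. Each of them is also a marginal of a link.

\begin{lemma}
\label{l7}
Let $\cL$ be any set of joint distributions.
\begin{enumerate}
\item There are sets $\cA$ and $\cB$, of distributions on $\cX$ and on $\cY$, such that
for every $Q$:
\begin{enumerate}
\item if $Q_X\in\cA$ and $Q_Y\in\cB$, then $Q\notin\cL$;
\item if $Q_X\notin\cA$, then $e_1(Q)\ge\Phi(\cL)$;
\item if $Q_Y\notin\cB$, then $e_2(Q)\ge\Phi(\cL)$;
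\item if $Q_X\notin\cA$ and $Q_Y\notin\cB$, then $e_3(Q)\ge\Phi(\cL)$.
\end{enumerate}
\item Let the marginals of the links of a chain be labeled long or short, so that
no link has two long marginals. Then some even member has only short relevant
marginals.
\end{enumerate}
\end{lemma}

\noindent{\it Proof.}
Generate $\cA$ by two rules. First, include $Q_X$ whenever $e_1(Q)<\Phi(\cL)$. Second,
include $Q_X$ whenever $e_3(Q)<\Phi(\cL)$ and there is $Q'\in\cL$ with $Q'_Y=Q_Y$ and with
$Q'_X$ already included. Let $\cA$ consist of everything obtained in finitely many
steps. Let $\cB$ be the complement of $\{Q'_Y:\ Q'\in\cL,\ Q'_X\in\cA\}$.

Properties (a), (b) and (d) hold by construction. Suppose that $Q$ violates (c).
Take $Q'\in\cL$ with $Q'_Y=Q_Y$ and $Q'_X\in\cA$. The steps that produced $Q'_X$,
followed by $Q'$ and $Q$, form an $\cL$--chain of cost below $\Phi(\cL)$, which is
impossible.

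For part 2, suppose that there is no such member. Then $(Q_1)_X=(Q_0)_X$ is long, so
$(Q_1)_Y=(Q_2)_Y$ is short. If $k>1$, it follows that $(Q_2)_X=(Q_3)_X$ is long.
Continuing, we find that $(Q_{2k})_Y$ is short, a contradiction. $\Box$

\medskip
{\it Achievability.} Apply Lemma \ref{l7} to $\cL_0$. For large $n$, let
\begin{equation}
m_X(Q_X)=\begin{cases}\lceil n(\Phi+\log s)\rceil,&Q_X\in\cA,\\
\lceil nR_X\rceil-t_n-1,&Q_X\notin\cA,\end{cases}
\end{equation}
and define $m_Y$ similarly, with $\cB$ and $R_Y$. The event in (\ref{ecl}) requires
$Q_X\in\cA$ and $Q_Y\in\cB$. By (a), it then requires $D(Q)\ge E_0$, so $\Eecl\ge E_0$.

In Lemma \ref{l1}, every term that involves one of the two large rates is at least
$\Phi$. The other terms are at least $\Phi-o(1)$, by (b)--(d). Hence $\Eerr\ge\Phi$.

{\it Converse.} Consider any sequence with $\Eecl\ge E_0$, and any $\cL_0$--chain. For
fixed $k$, the marginal constraints define a rational polytope of sequences
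$(Q_0,\ldots,Q_{2k})$. It contains the sequence whose members are all uniform on $\cS$.
Its rational points with all entries positive are therefore dense in it. The cost
is continuous, while membership of the links in $\cL_0$ and being overloaded are
open conditions. So we may assume that all members are full types whenever $n$ is
a multiple of a suitable integer. We restrict attention to such $n$.

Label $Q_X$ long if $r_X(Q_X)\ge nR_X$, and label $Q_Y$ long if $r_Y(Q_Y)\ge nR_Y$. If a
link $Q$ has two long marginals, (\ref{high}) gives
$\Pecl\ge\gamma_n2^{-n[D(Q)+o(1)]}$. Since $D(Q)<E_0\le\Eecl$, this is impossible for
large $n$. By Lemma \ref{l7}, some term $e_j(Q_i)$ of (\ref{cost}) then has
$\Delta_j^n(Q_i)\le\Delta_j(Q_i)$.

If the sequence is regular, part 2 of Lemma \ref{l6} bounds $E_n$ by the cost plus
$o(1)$. If the chain is overloaded, part 1 gives the same bound for any sequence.
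Thus $\Eerr\le\Phi$ for regular sequences, and $E^*\le\Phi_{\rm sp}$.

Finally, VRSW ensembles are regular. Theorem \ref{t1} therefore gives
$\min\{E^*,\Ecr\}\le\Phi$. Together with $\Phi\le E^*$, this completes the proof.

\subsection{Proof of Theorem \ref{t3}}

It suffices to prove achievability with $L_*$, and the converse for arbitrary
code--dependent length functions.

{\it Achievability.} Take $\cA$ and $\cB$ from Lemma \ref{l7}, applied to $\cL_1$. For a
distribution $Q$, let $\tilde Q$ be its mixture with the uniform distribution on
$\cX\times\cY$, with weight $n^{-1/2}$ on the latter. Each marginal of $\tilde Q$ depends
only on the corresponding marginal of $Q$.

Let $\cU$ consist of $\cX$ and a disjoint copy of $\cX$. Over the copy, choose a type
class $\cT_0$ of size $2^{n[R_X-o(1)]}$ on which $L_*<nR_X$. For $\bx$ of type $Q_X$, let
$f(\bx)=\bx$ if $\tilde Q_X\in\cA$. Otherwise, draw $f(\bx)$ uniformly from $\cT_0$. Define
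$g$ in the same way, using $\cB$ and $R_Y$. This is an RBC ensemble.

Lemma \ref{l1} applies with rate $\infty$ on the types that are sent as they are,
and with rates $R_X-o(1)$ and $R_Y-o(1)$ elsewhere. By (b)--(d), applied to
$\tilde Q$, and by uniform continuity, $\Eerr\ge\Phi(\cL_1)$. If $\Phi(\cL_1)=\infty$, then
(b) and (c) show that all types are sent as they are, and there are no errors.

Suppose that the event in (\ref{ecl}) occurs on $\cT(Q)$. Then $\tilde Q_X\in\cA$,
$\tilde Q_Y\in\cB$, and $H_Q(X)\ge R_X-O(n^{-1}\log n)$. By concavity, for large $n$,
\[
H_{\tilde Q}(X)\ge R_X+n^{-1/2}(\log|\cX|-R_X)-O(n^{-1}\log n)\ge R_X.
\]
Similarly, $H_{\tilde Q}(Y)\ge R_Y$. By (a), $\tilde Q\notin\cL_1$, so
$D(\tilde Q)\ge E_0$. Hence $D(Q)\ge E_0-o(1)$, and $\Eecl\ge E_0$.

{\it Converse.} Take an $\cL_1$--chain. Mixing all its members with a small amount of
the uniform distribution makes the entropy inequalities strict. As before, we may
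then assume that all members are full types along the multiples of some integer.
Fix a small $\delta>0$ such that every link has $H_Q(X)>R_X+\delta$ and
$H_Q(Y)>R_Y+\delta$.

Let $Q_X$ be a marginal of a link. The distribution of the joint type of
$(f(\bx),\bx)$ is the same for all $\bx\in\cT(Q_X)$. Let $Q_{UX}$ be a most likely value,
and let $\cC_X=\{(\bU,\bX)\in\cT(Q_{UX})\}$. Label $Q_X$ long if $H(Q_U)\ge R_X+\delta$,
and short otherwise. Do the same for $Y$. For every $Q$ with such marginals, the
events $\cC_X$ and $\cC_Y$ are independent under $\PQ$, and
\begin{equation}
\label{poly}
\PQ\{\cC_X\cap\cC_Y\}\ge(n+1)^{-|\cX||\cU|-|\cY||\cV|}.
\end{equation}

Suppose that $Q_X$ is long. For $\bu\in\cT(Q_U)$, let $K_{\bu}$ count the vectors $\bx$
with $f(\bx)=\bu$ and $(\bu,\bx)\in\cT(Q_{UX})$. By symmetry,
$\E K_{\bu}\le|\cT(Q_X)|/|\cT(Q_U)|$. By independence,
$\E K_{\bu}^2\le\E K_{\bu}+(\E K_{\bu})^2$. Whatever length function is chosen, at most
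$2^{nR_X}$ bins have length below $nR_X$. The Cauchy--Schwarz and Jensen inequalities
now give
\begin{align*}
\PQ\{\cC_X,\ L_X(\bU)<nR_X\}
&\le\frac1{|\cT(Q_X)|}\Big[2^{nR_X}\sum_{\bu}\E K_{\bu}^2\Big]^{1/2}\\
&\le\left[\frac{2^{nR_X}}{|\cT(Q_X)|}+\frac{2^{nR_X}}{|\cT(Q_U)|}\right]^{1/2}
\le2^{-n[\delta/2-o(1)]}.
\end{align*}
The same holds for a long $Q_Y$. If a link $Q$ had two long marginals, these bounds
and (\ref{poly}) would give $\Pecl\ge2^{-n[D(Q)+o(1)]}$. For large $n$, this contradicts
$\Eecl\ge E_0$. By Lemma \ref{l7}, some term $e_j(Q)$ of (\ref{cost}) thus has only short
relevant marginals.

By symmetry, we may assume that $j=1$ or $j=3$. Then $H(Q_U)<R_X+\delta<H(Q_X)$, so
$X$ is not a function of $U$ under $Q_{UX}$. Since $P$ is positive, all pairs of
letters are confusable, and so $Q_{UX}$ is not a coloring. Take
\[
\cW=\cT(Q_U)\times\cT(Q_Y)\ \mbox{ if }j=1,\qquad
\cW=\cT(Q_U)\times\cT(Q_V)\ \mbox{ if }j=3.
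\]
In both cases, $|\cW|/|\cT(Q)|\le2^{n[\Delta_j(Q)+2\delta+o(1)]}$. By (\ref{twin}), with
$\cG=\{W_j\in\cW\}$, the quantity $\epsilon$ of Lemma \ref{l3} is at least the reciprocal
of a polynomial in $n$. Eq.\ (\ref{collision}) then gives
\[
-\frac1n\log\Perr\le e_j(Q)+2\delta+o(1).
\]
So $\Eerr$ is at most the cost of the chain plus $2\delta$. Letting $\delta\to0$ and
taking the infimum over chains proves that $\Eerr\le\Phi(\cL_1)$.

\end{document}
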